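\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}[1]{\mathrm{MIN}(\mathrm{#1})}

\title{Bilevel Aggregator-Prosumer Pricing: Convex or NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the bilevel problem of an aggregator who sets personalized prices can be solved by convex optimization. Each prosumer minimizes an arbitrary strictly convex quadratic cost over an arbitrary polytope, and its prices are restricted to an arbitrary polyhedron. For one such model, Shomalzadeh, Scherpen and Camlibel showed that the multipliers of the prosumers' inequality constraints may be set to zero, which leaves a convex quadratic program. We prove that this approach succeeds whenever any efficient exact approach does, unless $\mathrm{P}=\mathrm{NP}$. For every prosumer model, either the multiplier-free program is exact, or the aggregator's problem with an arbitrarily small imbalance charge is NP-hard for nearly identical copies of that single prosumer. In the second case, semidefinite formulations of polynomial size are excluded unconditionally. For all preferences outside finitely many hyperplanes, an explicit test separates the two cases. It runs in polynomial time when the number of equality constraints per prosumer is fixed.
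\end{abstract}

\section{Introduction}

Households with solar panels, flexible loads and batteries can help to balance a power system. These prosumers are too small to trade in the wholesale market, so an aggregator trades for them and steers them through prices. An aggregator who anticipates their reactions faces a bilevel optimization problem. In a Real-Time Market (RTM), this problem has to be solved every few minutes for thousands of prosumers.

The usual approach replaces each prosumer by its optimality conditions and treats the result by mixed-integer or nonconvex programming \citep{zugno2013,kovacs2019,grimm2021}. Recent work with quadratic lower levels includes \citet{jacquet2021} and \citet{bulaich2026}, as well as the sequential convex method of \citet{rahimi2026}, which finds stationary points of a penalized problem. None of these methods is guaranteed to find a global optimum in polynomial time.

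\citet{shomalzadeh2020,shomalzadeh2021} obtained such a guarantee by a simple device. They set the multipliers of the prosumers' inequality constraints to zero and solve the convex quadratic program that remains. In the second paper they prove that nothing is lost for elastic demand with a diagonal cost, box constraints, a fixed total demand and nonnegative prices. The proof needs sign conditions on the bounds and an M-matrix property. Sufficient conditions for eliminating complementarity constraints had appeared earlier in multi-product pricing \citep{soon2009}.

On the negative side, tariff optimization is NP-hard in general \citep{kovacs2018}; see \citet{sugishita2025} for recent hardness results on bilevel pricing. Such reductions construct the followers that they need. They do not tell an aggregator whether its own prosumers are difficult, or whether a better reformulation might succeed where the simple one fails.

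In this paper, we answer these questions for all prosumers who minimize a strictly convex quadratic function of their traded schedule over a polytope, under any polyhedral price restrictions. Our main result, Theorem~\ref{thm:main}, is a dichotomy for every class of such prosumers that is closed under scaling. Either the multiplier-free program solves all portfolios from the class, or the aggregator's problem is NP-hard and has no compact linear, second-order cone or semidefinite formulation. We also give a linear programming test for the first case. The test is always sufficient, it is necessary for generic preferences, and it characterizes the prosumers who remain in the first case under small errors in their preferences. It shows, for instance, that the M-matrix condition cannot be weakened, that price caps are harmless for the elastic demand above, and that they can make the pricing of ideal batteries NP-hard.

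The closest result on the hardness side is due to \citet{bodirsky2012}. They show that a semialgebraic relation which omits an interval between two of its rational points gives an NP-hard problem when arbitrary linear constraints may be added. An aggregator has no such freedom, since its prosumers interact only through their sum. Our reduction uses the digit encoding of \citet{karp1972}. The bound on semidefinite formulations rests on \citet{lee2015}, and the idea of transferring such bounds through knapsack-type faces is from \citet{pokutta2013} and \citet{avis2015}.

Section~\ref{sec:pf} sets up the model. Section~\ref{sec:mr} proves the results and applies them to the RTM, and Section~\ref{sec:con} concludes.

\subsection*{Notation}
Vector inequalities hold entrywise, $\one$ is a vector of ones, $e_k$ is the $k$th unit vector, and $a_i^T$ is the $i$th row of $A$. The norm $\|\cdot\|$ is the $1$-norm and $\dist$ is the corresponding distance. The infimum of the empty set is $+\infty$, and $\dom f$ is the set on which $f$ is finite. We write $\opt{OP}$ for the set of global minimizers of a problem OP. For a polyhedron $X$ and a vector $w$, the set
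\[
X(w)=\{x\in X\mid w^Tx\le w^Tz\ \text{for all}\ z\in X\}
\]
is either empty or a face of $X$. Standard facts on convex and polyhedral functions can be found in \citet{rockafellar1970}.

\section{Problem Statement}\label{sec:pf}

We follow the market platform of \citet{shomalzadeh2021}, with general prosumers and a charge on the aggregator's imbalance.

\subsection{Prosumer's Problem}

The horizon has $K$ time-steps. A prosumer receives a price vector $x\in\R^K$ and chooses a schedule $y\in\R^K$. Here $y_k$ is the energy sold at step $k$, and it is negative if energy is bought. A \emph{prosumer} is a tuple $\Pi=(Q,c,P,X)$, where $Q$ is symmetric positive definite, $c\in\R^K$ represents the preferences, and
\[
P=\{y\mid Ay\le b,\ Fy=d\},\qquad X=\{x\mid Gx\le h\}.
\]
The matrices $A$, $F$ and $G$ have $m_A$, $m_F$ and $m_G$ rows, and $F$ has full row rank; $m_F=0$ is allowed. The set $P$ is nonempty and bounded. We call its inequalities \emph{limits}. They may bound power, ramp rates or a state of charge. The nonempty set $X$ of \emph{admissible} prices may express floors, caps or a bound on the average price. The prosumer solves
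\begin{equation}
\mathrm{LLP:}\qquad \min_y\ \tfrac12y^TQy+(c-x)^Ty\quad\text{subject to}\quad y\in P.
\end{equation}
The unique solution $y(x)$ is a continuous function of $x-c$. By the KKT conditions, $y=y(x)$ if and only if $y\in P$ and there are $\lambda$ and $\nu$ with
\begin{equation}\label{kkt}
x=Qy+c+F^T\lambda+A^T\nu,\qquad \nu\ge0,\qquad \nu^T(b-Ay)=0.
\end{equation}
The following assumption applies to every prosumer in the paper.

\begin{assumption}\label{as}
(a) The payment $x^Ty(x)$ is bounded below on $X$. (b) For each limit $i$ there is $x\in X$ with $a_i^Ty(x)<b_i$.
\end{assumption}

Without (a), the aggregator's profit is unbounded. Part (b) concerns only the description of $P$: a limit that is active at all admissible prices can be listed among the equalities without changing any response.

Both parts survive small changes of $c$. For (b) this follows from continuity. For (a), optimality of $y(x)$ shows that $\max_{y\in P}x^Ty-x^Ty(x)$ lies between $0$ and the oscillation of $\frac12y^TQy+c^Ty$ on $P$. Hence (a) holds if and only if $\max_{y\in P}x^Ty$ is bounded below on $X$, which does not involve $c$.

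The \emph{copy of $\Pi$ of size $\sigma>0$} is the prosumer $(Q/\sigma,c,\sigma P,X)$. Its response to $x$ is $\sigma y(x)$.

\subsection{Aggregator's Problem}

A \emph{portfolio} consists of $n$ prosumers with a common horizon, indexed by a superscript $j$. The aggregator has committed to deliver $\tau\in\R^K$. At step $k$ it sells a surplus at the price $p_k-\rho$ and buys a shortage at the price $p_k+\rho$, where $\rho\ge0$. Up to a constant, its cost is
\[
\phi(x,y)=\sum_{j=1}^n(x^j-p)^Ty^j+\rho\,\Big\|\sum_{j=1}^ny^j-\tau\Big\|.
\]
With $S=\{(x,y)\mid x\in X,\ y=y(x)\}$ for each prosumer, the aggregator solves
\begin{equation}
\mathrm{BLP:}\qquad \min_{x,y}\ \phi(x,y)\quad\text{subject to}\quad (x^j,y^j)\in S^j,\quad j=1,\dots,n.
\end{equation}
The case $\rho=0$ gives the objective of \citet{shomalzadeh2021}. Coupling through the total schedule appears in the balancing market of \citet{shomalzadeh2020}.

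Setting $\nu=0$ in \eqref{kkt} gives the polyhedron
\begin{equation}\label{C}
\begin{aligned}
C&=\{(x,y)\mid x\in X,\ y\in P,\ x-Qy-c\in\im F^T\}\\
&=\{(x,y)\mid x\in X,\ y=Mx+r,\ Ay\le b\}\subseteq S,
\end{aligned}
\end{equation}
where the second description results from eliminating $\lambda$, with
\[
M=Q^{-1}-Q^{-1}F^T(FQ^{-1}F^T)^{-1}FQ^{-1},\qquad r=Q^{-1}F^T(FQ^{-1}F^T)^{-1}d-Mc.
\]
Terms containing $F$ are absent if $m_F=0$. The matrix $Q^{1/2}MQ^{1/2}$ is an orthogonal projection, so $M$ is positive semidefinite. Since $x^Ty=x^TMx+r^Tx$ on $C$, the \emph{multiplier-free program}
\begin{equation}
\mathrm{CVX:}\qquad \min_{x,y}\ \phi(x,y)\quad\text{subject to}\quad (x^j,y^j)\in C^j,\quad j=1,\dots,n
\end{equation}
is convex. We compare the two problems through the least payment that induces a given schedule.

\begin{definition}
The payment functions of a prosumer are
\[
\Phi(y)=\inf\{x^Ty\mid (x,y)\in S\},\qquad \Phi_0(y)=\inf\{x^Ty\mid (x,y)\in C\}.
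\]
They satisfy $\Phi\le\Phi_0$. The prosumer is called exact if $\Phi=\Phi_0$, and inexact otherwise.
\end{definition}

\section{Main Results}\label{sec:mr}

We first show that exactness is equivalent to convexity of $\Phi$, and then derive a test for it. Next, we prove that every inexact prosumer makes BLP hard. These results combine into the dichotomy, which we finally interpret for the RTM.

\subsection{Exact Prosumers}

One might expect prosumers whose payment function is convex although nonzero multipliers are needed to attain it. The first theorem rules this out.

\begin{theorem}\label{thm:exact}
The following statements are equivalent for a prosumer $\Pi$.
\begin{enumerate}[label=\roman*)]
\item $\Pi$ is exact.
\item For the portfolio consisting of $\Pi$ alone and $\rho=0$, BLP and CVX have the same optimal value for every $p$.
\item $\Phi$ is convex.
\end{enumerate}
If they hold, then there is $(x,y)\in C$ with $Ay<b$.
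\end{theorem}

The proof uses a decomposition of $\Phi$. For a set $I$ of limits, let $S_I$ consist of the pairs $(x,y)\in X\times P$ such that $a_i^Ty=b_i$ for $i\in I$ and \eqref{kkt} holds with $\nu_i=0$ for $i\notin I$. Put $\Phi_I(y)=\inf\{x^Ty\mid(x,y)\in S_I\}$. Then $\Phi=\min_I\Phi_I$ and $\Phi_0=\Phi_\emptyset$.

\begin{lemma}\label{lem:pieces}
Each function $\Phi_I(y)-y^TQy$ is polyhedral and convex, its domain is a possibly empty polytope, and the infimum defining $\Phi_I$ is attained on this domain. Consequently, $\Phi$ and $\Phi_0$ are lower semicontinuous, they are bounded on their compact domains, and $\Phi_0$ is convex.
\end{lemma}

\begin{proof}
The conditions defining $S_I$ are linear in $(x,y,\lambda,\nu)$, and they imply
\[
x^Ty-y^TQy=c^Ty+d^T\lambda+b^T\nu.
\]
So $\Phi_I(y)-y^TQy$ is obtained by partially minimizing a linear function over a polyhedron. Assumption~\ref{as}(a) excludes the value $-\infty$, and the domain lies in the bounded set $P$. The claims follow.
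\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The optimal values in ii) are $\min_y(\Phi(y)-p^Ty)$ and $\inf_y(\Phi_0(y)-p^Ty)$. Hence i) implies ii). If ii) holds, then $\dom\Phi_0\ne\emptyset$, and $\Phi$ and $\Phi_0$ have the same affine minorants. The closed convex function $\Phi_0$ is the supremum of its affine minorants. Thus $\Phi_0\le\Phi$, which gives i).

By Lemma~\ref{lem:pieces}, i) implies iii). Suppose that iii) holds. Averaging the responses in Assumption~\ref{as}(b) gives $\bar y\in\dom\Phi$ with $A\bar y<b$. Let $y\in\dom\Phi$ and $y_t=(1-t)y+t\bar y$ for $0<t\le1$. No limit is active at $y_t$, so \eqref{kkt} forces $\nu=0$ there, and $\Phi_0(y_t)=\Phi(y_t)$. By lower semicontinuity of $\Phi_0$ and convexity of $\Phi$,
\[
\Phi_0(y)\le\liminf_{t\downarrow0}\Phi(y_t)\le\lim_{t\downarrow0}\big((1-t)\Phi(y)+t\Phi(\bar y)\big)=\Phi(y).
\]
This proves i). The last claim holds because $\bar y\in\dom\Phi_0$.
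\end{proof}

\subsection{On Deciding Exactness}

The definition of exactness involves exponentially many sets $S_I$. The following condition involves only $C$.

\begin{definition}
A conflict is a tuple $(x,y,w,i)$ such that
\begin{equation}\label{conflict}
(x,y)\in C,\qquad a_i^Ty=b_i,\qquad x\in X(w),\qquad Fw=d,\qquad a_i^Tw>b_i.
\end{equation}
A prosumer is conflict-free if $C\neq\emptyset$ and it has no conflict.
\end{definition}

In a conflict, the price $x$ brings the prosumer just to its $i$th limit. At the same time, $x$ is a cheapest admissible price for a hypothetical schedule $w$ that meets the equalities but violates this limit.

\begin{theorem}\label{thm:test}
The following statements hold.
\begin{enumerate}[label=\roman*)]
\item Every conflict-free prosumer is exact.
\item $(Q,c,P,X)$ is conflict-free if and only if $(Q,c',P,X)$ is exact for all $c'$ in a neighborhood of $c$.
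\item Given $Q$, $P$ and $X$, there are finitely many hyperplanes such that, for every $c$ outside them, the prosumer is exact if and only if it is conflict-free.
\item Being conflict-free can be decided by $O\big(m_A(m_G+1)^{m_F+1}\big)$ linear programs of polynomial size.
\end{enumerate}
\end{theorem}

We prepare the proof with four lemmas. The first compares two prices that induce the same schedule.

\begin{lemma}\label{lem:identity}
Let $(x,y)\in S$ with multiplier $\nu$ in \eqref{kkt}, let $(z,y)\in C$, and let $Fw=d$. Then
\begin{equation}\label{identity}
x^Ty-z^Ty=(x-z)^Tw+\nu^T(b-Aw).
\end{equation}
\end{lemma}

\begin{proof}
We have $x-z\in A^T\nu+\im F^T$ and $F(y-w)=0$. Therefore $(x-z)^T(y-w)=\nu^TA(y-w)=\nu^T(b-Aw)$.
\end{proof}

\begin{lemma}\label{lem:dual}
For every $y\in\dom\Phi_0$ there are $z$ and $w$ with $(z,y)\in C$, $z\in X(w)$ and $Fw=d$.
\end{lemma}

\begin{proof}
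Let $z$ attain $\Phi_0(y)$. Then $z$ minimizes $y^Tz$ over the intersection of the polyhedra $X$ and $Qy+c+\im F^T$. The normal cone of this intersection at $z$ is the sum of the normal cone of $X$ and $\ker F$. Hence $z\in X(w)$ for some $w\in y+\ker F$.
\end{proof}

Dropping the multipliers could lead to an inadmissible price. The key step is a connectedness argument which shows that this does not happen without a conflict.

\begin{lemma}\label{lem:connected}
A conflict-free prosumer satisfies $y(x)\in\dom\Phi_0$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $\tilde X=X+\im F^T$ and $v(x)=Qy(x)+c$. By \eqref{C}, $y(x)\in\dom\Phi_0$ if and only if $v(x)\in\tilde X$. The set
\[
\Omega=\{x\in X\mid v(x)\in\tilde X\}
\]
is closed, and it is nonempty because $C\ne\emptyset$. Since $X$ is connected, it suffices to show that $\Omega$ is open in $X$.

Describe the polyhedron $\tilde X$ by finitely many inequalities $\xi^Tv\le\omega$. Each of them has $F\xi=0$, because $\tilde X$ is invariant under translations by $\im F^T$. Fix $x\in\Omega$ and one of these inequalities. We show that it holds at $v(x')$ for all $x'\in X$ close to $x$. If $\xi^Tv(x)<\omega$, this follows from continuity.

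Suppose that $\xi^Tv(x)=\omega$. Let $I$ be the set of limits active at $y=y(x)$, and take $z$ and $w$ from Lemma~\ref{lem:dual}. Then $\xi^Tz=\omega$. As $X\subseteq\tilde X$, we get $z\in X(-\xi)$, and hence $z\in X(w-t\xi)$ for all $t\ge0$. Moreover, $F(w-t\xi)=d$. For $i\in I$, the tuple $(z,y,w-t\xi,i)$ is not a conflict, so $a_i^T(w-t\xi)\le b_i$ for all $t\ge0$. It follows that
\[
a_i^T\xi\ge0\qquad\text{for all } i\in I.
\]
If $x'\in X$ is close to $x$, then only limits in $I$ can be active at $y(x')$. With a multiplier $\nu'$ for $x'$, equation \eqref{kkt} gives
\[
\xi^Tv(x')=\xi^Tx'-\sum_{i\in I}\nu'_i\,a_i^T\xi\le\xi^Tx'\le\omega.\qedhere
\]
\end{proof}

For the converse, call a pair $(w,i)$ \emph{violating} if $Fw=d$ and $a_i^Tw>b_i$. For such a pair, define the polyhedron
\[
D(w,i)=\{x-Qy-F^T\lambda\mid x\in X(w),\ y\in P,\ a_i^Ty=b_i,\ \lambda\in\R^{m_F}\}.
\]
These polyhedra do not depend on $c$. Only finitely many of them are distinct, since $X$ has finitely many faces. By \eqref{C} and \eqref{conflict}, a conflict exists if and only if $c$ lies in one of them.

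\begin{lemma}\label{lem:converse}
If $(w,i)$ is violating and $c+ta_i\in D(w,i)$ for some $t>0$, then the prosumer is inexact.
\end{lemma}

\begin{proof}
There are $x\in X(w)$, $y\in P$ and $\lambda$ with $a_i^Ty=b_i$ and $x=Qy+c+F^T\lambda+ta_i$. Thus $(x,y)\in S$ with $\nu=te_i$. For every $(z,y)\in C$ we have $(x-z)^Tw\le0$, so \eqref{identity} gives $z^Ty\ge x^Ty+t(a_i^Tw-b_i)$. Therefore $\Phi_0(y)>x^Ty\ge\Phi(y)$. This also holds if no such $z$ exists, since then $\Phi_0(y)=+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
i) Let $(x,y)\in S$ with multiplier $\nu$. By Lemma~\ref{lem:connected}, we can choose $z$ and $w$ as in Lemma~\ref{lem:dual}. Then $(x-z)^Tw\ge0$. If $\nu_i>0$, then limit $i$ is active at $y$, and $a_i^Tw\le b_i$ because $(z,y,w,i)$ is not a conflict. So \eqref{identity} yields $x^Ty\ge z^Ty\ge\Phi_0(y)$. Hence $\Phi=\Phi_0$.

ii) Let the prosumer be conflict-free. By i) and Theorem~\ref{thm:exact}, some $x\in X$ satisfies $A(Mx+r)<b$. Thus $C$ stays nonempty under small changes of $c$. Also, $c$ lies outside the closed union of the sets $D(w,i)$. So the prosumer is conflict-free, and hence exact, for all $c'$ near $c$.

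Conversely, let it be exact for all $c'$ near $c$. Exactness at $c$ gives $C\ne\emptyset$. If $c\in D(w,i)$ for a violating pair, then Lemma~\ref{lem:converse} shows inexactness at $c'=c-ta_i$ for every $t>0$, a contradiction.

iii) Choose finitely many hyperplanes that cover the boundaries in $\R^K$ of the sets $D(w,i)$. Let $c$ lie outside them, and let the prosumer be exact. Then $C\ne\emptyset$. If $c\in D(w,i)$, then $c$ is an interior point, so $c+ta_i\in D(w,i)$ for small $t>0$. This contradicts Lemma~\ref{lem:converse}. The other direction is i).

iv) For a set $J$ of rows, let $G_J$ and $h_J$ be the corresponding parts of $G$ and $h$. A point $x\in X$ lies in $X(w)$ if and only if $w=-G_J^T\pi$ for some $\pi\ge0$ and some $J$ with $G_Jx=h_J$. Given a conflict, this $\pi$ is a nonnegative solution of the $m_F+1$ equations
\[
-FG_J^T\pi=d,\qquad -a_i^TG_J^T\pi=a_i^Tw.
\]
By Carath\'eodory's theorem, there is a nonnegative solution with at most $m_F+1$ nonzero entries. Hence a conflict exists if and only if, for some $i$ and some $J$ with $|J|\le m_F+1$, both of the linear systems
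\begin{gather*}
(x,y)\in C,\qquad a_i^Ty=b_i,\qquad G_Jx=h_J,\\
\pi\ge0,\qquad -FG_J^T\pi=d,\qquad -a_i^TG_J^T\pi>b_i
\end{gather*}
are solvable. One further linear program decides whether $C\ne\emptyset$.
\end{proof}

\subsection{Inexact Prosumers}

We now show that a failure of CVX cannot be repaired by another efficient method. To cover other convex formulations, we associate with a portfolio and a commitment $\tau$ the set
\[
\mathcal K=\conv\Big\{(y^1,\dots,y^n,t)\ \Big|\ \sum_jy^j=\tau,\ \ t\ge\sum_j\Phi^j(y^j)\Big\}.
\]
It is the convex hull of the schedules and budgets with which $\tau$ can be delivered. A \emph{semidefinite formulation of size $m$} of a set represents it as an affine image of an affine slice of the cone of positive semidefinite $m\times m$ matrices. Linear and second-order cone formulations are special cases, up to a polynomial change in size.

\begin{theorem}\label{thm:hard}
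Fix an inexact prosumer $\Pi$ with rational data and a rational $\rho>0$. Consider portfolios of $n$ copies of $\Pi$ with rational sizes in $[1,1+1/n]$.
\begin{enumerate}[label=\roman*)]
\item Given such a portfolio and rational $p$ and $\tau$, it is NP-hard to decide whether the optimal value of BLP is at most a given rational number.
\item For infinitely many $n$, there are such a portfolio and a $\tau\in\R^K$ for which every semidefinite formulation of $\mathcal K$ has size $2^{\Omega(n^{1/13})}$.
\end{enumerate}
\end{theorem}

The first step finds a wholesale price at which the aggregator is indifferent between several isolated schedules. That a nonconvex function has a linear perturbation with several minimizers is known; see, e.g., \citet{volle2012}. We include the short argument.

\begin{lemma}\label{lem:tie}
There are $p\in\R^K$, $\mu\in\R$, a rational $\kappa>0$ and a finite set $N$ with $|N|\ge2$ such that
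\begin{equation}\label{growth}
\Phi(y)-p^Ty\ge\mu+\kappa\dist(y,N)^2\qquad\text{for all } y,
\end{equation}
with equality on $N$. Moreover, $\mu$ and the coordinates of $p$ and of the points of $N$ can be chosen to be algebraic numbers.
\end{lemma}

\begin{proof}
Let $N(p)$ be the set of minimizers of $\Phi(y)-p^Ty$, which is nonempty by Lemma~\ref{lem:pieces}. Suppose that it is a singleton for every $p$. Let $\hat\Phi$ be the convex envelope of $\Phi$. By Carath\'eodory's theorem, $\hat\Phi(y)$ is the infimum of $\sum_l\alpha_l\Phi(y^l)$ over all representations of $y$ as a convex combination $\sum_l\alpha_ly^l$ of $K+2$ points of $\dom\Phi$. By Lemma~\ref{lem:pieces}, this infimum is attained on $\dom\hat\Phi$.

Let $y$ be in the relative interior of $\dom\hat\Phi$, and let $p$ be a subgradient of $\hat\Phi$ at $y$. Then $\Phi(y')-p^Ty'\ge\hat\Phi(y)-p^Ty$ for all $y'$. In an optimal representation of $y$, equality holds on average. So every $y^l$ with $\alpha_l>0$ lies in $N(p)$. These points therefore coincide with $y$, and $\Phi(y)=\hat\Phi(y)$. Any other $y\in\dom\hat\Phi$ is the limit of relative interior points $y_t$ along a segment, and
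\[
\Phi(y)\le\liminf\Phi(y_t)=\liminf\hat\Phi(y_t)\le\hat\Phi(y).
\]
Hence $\Phi=\hat\Phi$ is convex, contrary to Theorem~\ref{thm:exact}.

Thus the set of $p$ with $|N(p)|\ge2$ is nonempty. It is defined by a first-order formula over the reals with rational coefficients. By the Tarski--Seidenberg principle, such a set contains a point $p$ with algebraic coordinates \citep{bochnak1998}. Put $N=N(p)$ and let $\mu$ be the minimum value.

By Lemma~\ref{lem:pieces}, each function $\Phi_I(y)-p^Ty$ with nonempty domain has a unique minimizer $y^I$, with value $\mu_I\ge\mu$, and
\[
\Phi_I(y)-p^Ty\ge\mu_I+(y-y^I)^TQ(y-y^I).
\]
So $N=\{y^I\mid\mu_I=\mu\}$ is finite. For small $\kappa$, the pieces with $\mu_I=\mu$ satisfy the bound \eqref{growth} because $Q$ is positive definite. Those with $\mu_I>\mu$ satisfy it because $P$ is bounded. Finally, the finite sets $N$ and $\{\mu\}$ are definable with algebraic coefficients, so their elements are algebraic.
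\end{proof}

Let $\eta$ be the lexicographically smallest point of $N$, and let $\eta+\zeta$ be the second smallest. The next lemma encodes a system of binary equations in the sizes of the copies.

\begin{lemma}\label{lem:code}
There is a positive integer $\gamma$, depending only on $N$, with the following property. Let $n\ge2$ and $k_0\in\{0,\dots,n\}$. Let $H\in\{0,1\}^{L\times n}$ have no zero column, and suppose that every vector in $Z=\{s\in\{0,1\}^n\mid Hs=\one\}$ has exactly $k_0$ ones. Put
\[
\theta=n^{-\gamma},\qquad \sigma_j=1+\sum_{l=1}^L\theta^lH_{lj},\qquad \sigma=\sum_{j=1}^n\sigma_j,\qquad \tau=\sigma\eta+\Big(k_0+\sum_{l=1}^L\theta^l\Big)\zeta.
\]
Then $\sigma_j\in[1,1+1/n]$. Moreover, let $\hat y^1,\dots,\hat y^n\in N$. If there is $s\in Z$ with $\hat y^j=\eta+s_j\zeta$ for all $j$, then $\sum_j\sigma_j\hat y^j=\tau$. Otherwise, $\|\sum_j\sigma_j\hat y^j-\tau\|\ge\theta^{L+1}$.
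\end{lemma}

\begin{proof}
We have $\sum_j\sigma_j\hat y^j-\tau=\sum_{l=0}^L\theta^l\Delta_l$, where
\[
\Delta_0=\sum_j(\hat y^j-\eta)-k_0\zeta,\qquad \Delta_l=\sum_jH_{lj}(\hat y^j-\eta)-\zeta\quad(l\ge1).
\]
In the lexicographic order, $\zeta$ is positive and each $\hat y^j-\eta$ is either zero or at least $\zeta$. This order is compatible with addition. So, for $l\ge1$, we have $\Delta_l=0$ if and only if exactly one of the points $\hat y^j$ with $H_{lj}=1$ equals $\eta+\zeta$ and the others equal $\eta$. By the hypotheses on $H$, all of $\Delta_0,\dots,\Delta_L$ vanish if and only if $\hat y^j=\eta+s_j\zeta$ for some $s\in Z$ and all $j$.

Each $\Delta_l$ is a combination of the fixed vectors $y-\eta$, $y\in N$, with integer coefficients in $[-n,n]$. The coordinates of these vectors lie in a fixed number field, of degree $\delta$ say. They become algebraic integers after multiplication by a fixed positive integer. After this multiplication, a nonzero coordinate of $\Delta_l$ has $\delta$ conjugates of modulus $O(n)$, whose product is a nonzero integer. Its own modulus is therefore $\Omega(n^{1-\delta})$. Hence there is a positive integer $\beta$, depending only on $N$, such that
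\begin{equation}\label{sep}
n^{-\beta}\le\|\Delta_l\|\le n^\beta\qquad\text{whenever }\Delta_l\ne0.
\end{equation}
Take $\gamma=2\beta+2$, so that $\theta\le n^{-2\beta}/4$. Then $1\le\sigma_j\le1+2\theta\le1+1/n$. If $l$ is the first index with $\Delta_l\ne0$, then
\[
\Big\|\sum_j\sigma_j\hat y^j-\tau\Big\|\ge\theta^l\big(n^{-\beta}-2\theta n^\beta\big)\ge\tfrac12\theta^ln^{-\beta}\ge\theta^{L+1}.\qedhere
\]
\end{proof}

\begin{lemma}[{\citealt[Theorem~1.1]{lee2015}}]\label{lem:lrs}
Every semidefinite formulation of the correlation polytope $\conv\{ss^T\mid s\in\{0,1\}^q\}$ has size $2^{\Omega(q^{2/13})}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
i) We reduce from exact cover by $3$-sets, which is NP-complete \citep{garey1979}. An instance has $L=3k_0$ elements and $n$ triples, and we may assume $n\ge\max\{2,k_0\}$. Let $H$ be its incidence matrix, so that $Z$ is the set of exact covers. Take $p$ from Lemma~\ref{lem:tie}, and take the sizes and $\tau$ from Lemma~\ref{lem:code}. Writing the schedule of copy $j$ as $\sigma_jy^j$, the optimal value of BLP is
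\[
V=\min_{y^1,\dots,y^n}\ \sum_j\sigma_j\big(\Phi(y^j)-p^Ty^j\big)+\rho\,\Big\|\sum_j\sigma_jy^j-\tau\Big\|.
\]
If $Z\ne\emptyset$, the two lemmas give $V=\sigma\mu$.

Suppose that $Z=\emptyset$. Given $y^1,\dots,y^n$, let $\hat y^j\in N$ be closest to $y^j$, and put $E=\sum_j\sigma_j\|y^j-\hat y^j\|$. By \eqref{growth}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:code}, the objective is at least
\[
\sigma\mu+\frac{\kappa E^2}{\sigma}+\rho\max\{0,\theta^{L+1}-E\}.
\]
Distinguishing whether or not $E\ge\theta^{L+1}/2$, we obtain
\[
V\ge\sigma\mu+\Gamma,\qquad \Gamma=\min\Big\{\frac{\kappa\theta^{2L+2}}{4\sigma},\ \frac{\rho\,\theta^{L+1}}2\Big\}.
\]

It remains to make the input rational. The sizes and $\Gamma$ are rational numbers with $O(L\log n)$ bits. The quantities $p$, $\mu$, $\eta$ and $\zeta$ are fixed and algebraic, so bisection approximates them in time polynomial in the number of bits requested. Since $P$ is bounded, we can compute in polynomial time rational $p'$ and $\tau'$ that change the objective by at most $\Gamma/4$ at every feasible point. We can also compute a rational threshold within $\Gamma/8$ of $\sigma\mu+\Gamma/2$. The new optimal value is at most $\sigma\mu+\Gamma/4$ if $Z\ne\emptyset$, and at least $\sigma\mu+3\Gamma/4$ otherwise. The threshold separates the two cases.

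ii) Let $q\ge2$. Introduce binary variables $s_i,\bar s_i$ for $1\le i\le q$ and $s_{ij}^{11},s_{ij}^{10},s_{ij}^{01},s_{ij}^{00}$ for $1\le i<j\le q$. Their number is $n=2q^2$. Let $Hs=\one$ be the system
\[
s_i+\bar s_i=1,\qquad s_{ij}^{11}+s_{ij}^{10}+\bar s_i=1,\qquad s_{ij}^{01}+s_{ij}^{00}+s_i=1,\qquad s_{ij}^{11}+s_{ij}^{01}+\bar s_j=1.
\]
Every binary choice of $s_1,\dots,s_q$ extends to exactly one binary solution. In that solution, for each pair $i<j$, only the variable with superscript $(s_i,s_j)$ equals one. Thus every solution has $k_0=q(q+1)/2$ ones and satisfies $s_{ij}^{11}=s_is_j$. In particular, the correlation polytope is a linear image of $\conv Z$.

Take the sizes and $\tau$ from Lemma~\ref{lem:code}. By \eqref{growth}, all points that generate $\mathcal K$ satisfy $t\ge p^T\tau+\sigma\mu$. By \eqref{growth} and Lemma~\ref{lem:code}, equality is attained precisely for the schedules $\sigma_j(\eta+s_j\zeta)$, $j=1,\dots,n$, with $s\in Z$. The slice of $\mathcal K$ by the hyperplane $t=p^T\tau+\sigma\mu$ is therefore affinely isomorphic to $\conv Z$. Affine slices and images do not increase the size of a semidefinite formulation. Lemma~\ref{lem:lrs} now gives the bound $2^{\Omega(q^{2/13})}=2^{\Omega(n^{1/13})}$.
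\end{proof}

\begin{remark}
The sizes in this reduction have many digits, so part i) is hardness in the weak sense. If imbalances are charged separately for several overlapping groups of prosumers, then identical copies suffice. Use $\sigma_j=1$ and the charge $\rho\sum_l\|\sum_jH_{lj}(y^j-\eta)-\zeta\|$. By \eqref{sep}, the same proof applies with $n^{-\beta}$ in place of $\theta^{L+1}$. All numbers then need only $O(\log n)$ bits, so this variant is strongly NP-hard.
\end{remark}

\subsection{General Case}

We can now classify arbitrary collections of prosumers. They may contain infinitely many different models and horizons.

\begin{theorem}\label{thm:main}
Let $\mathcal P$ be a class of prosumers with rational data that is closed under taking copies of rational size. Consider portfolios drawn from $\mathcal P$.
\begin{enumerate}[label=\roman*)]
\item If every member of $\mathcal P$ is exact, then
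\[
\emptyset\neq\opt{CVX}\subseteq\opt{BLP}
\]
for every portfolio and all $p$, $\tau$ and $\rho\ge0$. BLP with rational input is solvable in polynomial time, and the sets $\mathcal K$ have semidefinite formulations of polynomial size.
\item Otherwise, BLP is NP-hard for every fixed rational $\rho>0$, and the sets $\mathcal K$ do not have semidefinite formulations of polynomial size.
\end{enumerate}
\end{theorem}

\begin{proof}
Part ii) is Theorem~\ref{thm:hard} applied to an inexact member. For i), minimize first over the prices. By exactness, both BLP and CVX reduce to the minimization of
\[
\sum_j\big(\Phi_0^j(y^j)-p^Ty^j\big)+\rho\,\Big\|\sum_jy^j-\tau\Big\|.
\]
By Lemma~\ref{lem:pieces}, the common optimal value is attained in CVX. Since $C^j\subseteq S^j$, every minimizer of CVX is a minimizer of BLP.

After substituting $y^j=M^jx^j+r^j$ and adding $K$ variables for the norm, CVX is a convex quadratic program. It is solvable in polynomial time \citep{kozlov1980}. Finally, $\mathcal K$ is the projection of the set defined by
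\[
(x^j,y^j)\in C^j\ \text{ for all } j,\qquad \sum_jy^j=\tau,\qquad t\ge\sum_j\big((x^j)^TM^jx^j+(r^j)^Tx^j\big).
\]
These are linear constraints and one convex quadratic inequality, which a Schur complement turns into a linear matrix inequality of polynomial size.
\end{proof}

Exactness preserves the schedules. Hence the inclusion $\opt{CVX}\subseteq\opt{BLP}$ in i) remains valid when constraints or costs on the schedules, such as network limits, are added to both problems.

\subsection{Interpretation of Theorem~\ref{thm:main} for RTM}

The test of Theorem~\ref{thm:test} is applied to each prosumer separately and does not involve the wholesale prices. For standard models it can be carried out by hand. We begin with the elastic demand of \citet{shomalzadeh2021}, to which we add a price cap. In this model, $r$ is the preferred schedule and $d$ is the net surplus over the horizon.

\begin{corollary}\label{cor:elastic}
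Let $Q$ be diagonal, $P=\{y\mid\ell\le y\le u,\ \one^Ty=d\}$ and $X=\{x\mid0\le x\le\bar x\one\}$, where $0<\bar x\le\infty$. Suppose that $\ell<r<u$.
\begin{enumerate}[label=\roman*)]
\item If $\ell\le0\le u$, then the prosumer is exact.
\item Let $d\ge0$ and $(x,y)\in C$. There is a conflict if $y_k=u_k<0$ for some $k$. There is also a conflict if $y_k=\ell_k>0$ for some $k$ and $x$ attains its lowest entry at a step other than $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $C$ we have $x=Q(y-r)+\lambda\one$ for some $\lambda$, and $\one^T(y-r)=0$. If $y_k=u_k>r_k$, then $y_j<r_j$ for some $j$, so $x_k>x_j\ge0$. In the same way, $y_k=\ell_k$ implies $x_k<\bar x$. For $x\in X(w)$, the first case gives $w_k\le0$ and the second gives $w_k\ge0$. Thus $\ell\le0\le u$ excludes conflicts. As $(0,r)\in C$, part i) follows from Theorem~\ref{thm:test}.

In both cases of ii), the lowest entry of $x$ is attained at some $j\ne k$. Then $(x-x_j\one,y)\in C$ and $x-x_j\one\in X(w)$ for $w=de_j$. Since $w_k=0$, the vector $w$ violates the active limit.
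\end{proof}

Without a cap, part i) does not need $\ell<r$, because then $w\ge0$ and every $y\in P$ occurs in $C$. This recovers the main theorem of \citet{shomalzadeh2021}. Part ii) shows what happens without their sign conditions. Take a household with a nonnegative net surplus that must buy energy at one step, for instance to cover a base load at night, and suppose that this limit is reached in $C$. For generic preferences, it is NP-hard to price copies of this household optimally.

The next result identifies the role of the M-matrix condition.

\begin{corollary}\label{cor:sign}
Let $m_F=0$ and $X=\{x\mid x\ge0\}$. Fix $Q$ and a matrix $A$ for which $Ay\le0$ implies $y=0$. The prosumer is exact for all $b>0$ and all $c$ with $Ar<b$ if and only if there are no row $a^T$ of $A$ and indices $k\ne j$ with $a^Te_k>0$ and $a^TMe_j>0$.
\end{corollary}

\begin{proof}
Since $0\in P$ and $y(0)=r$, Assumption~\ref{as} holds and $C\ne\emptyset$. In a conflict $(x,y,w,i)$ we have $w\ge0$, $w^Tx=0$ and $a_i^Tw>0$. So some $k$ satisfies $a_i^Te_k>0$ and $x_k=0$. Also, $a_i^TMx=b_i-a_i^Tr>0$, so some $j$ satisfies $a_i^TMe_j>0$ and $x_j>0$. Clearly $j\ne k$. Hence the sign condition excludes conflicts and implies exactness.

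Conversely, let row $i$ have such indices. Take $c=0$ and $b_i=a_i^TMe_j$, and take the other entries of $b$ large. For large $t$, the tuple $(e_j,Me_j,te_k,i)$ is a conflict. By Theorem~\ref{thm:test}, there are arbitrarily small $c$ for which the prosumer is inexact. If $c$ is small enough, then $Ar<b$.
\end{proof}

For box constraints, the condition says that the off-diagonal entries of $M$ are nonpositive. So in this setting the M-matrix hypothesis is necessary as well as sufficient. For diagonal $Q$, the condition says that each limit has at most one positive coefficient. This admits ramp limits and excludes upper bounds on the energy sold over several steps.

Finally, consider an ideal battery of capacity $2$ that starts and ends empty:
\[
K=6,\qquad Q=I,\qquad c=0,\qquad P=\{y\mid \one^Ty=0,\ -2\le y_1+\dots+y_k\le0\ \text{for}\ k\le5\}.
\]
The price $(0,1,1,1,1,2)$ induces the schedule $(-1,0,0,0,0,1)$, at which no limit is active. If $X=\{x\mid x\ge0\}$, then a conflict requires $w\ge0$ and $\one^Tw=0$. This forces $w=0$, which violates no limit. So the battery is exact.

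Now let $X=[0,3]^6$, and take $x=(0,3,3,0,0,3)$ and $y=(-2,1,1,-1,-1,2)$. The limit $y_1+y_2+y_3\le0$ is active and $x=y+\one+(1,1,1,0,0,0)$, so $(x,y)\in S$. A multiplier-free price for $y$ has the form $y+\lambda\one$. Two of its entries differ by $4$, so it is not admissible. The battery is therefore inexact. By Theorem~\ref{thm:main}, the cap turns the pricing of a fleet of these batteries from a convex problem into an NP-hard one.

\section{Conclusions}\label{sec:con}

We have classified the bilevel problem of an aggregator with personalized prices and strictly convex quadratic prosumers. The multiplier-free program of \citet{shomalzadeh2021} solves every tractable class that is closed under scaling, unless $\mathrm{P}=\mathrm{NP}$. A single prosumer for which it fails already generates NP-hard portfolios without compact semidefinite formulations. The conflict test identifies the correct case for generic preferences.

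The hardness concerns global optimization with a positive imbalance charge. For $\rho=0$ the problem splits over the prosumers, and Theorem~\ref{thm:exact} still describes when CVX solves it. Hardness also leaves room for good approximations, since large separable problems have small relative duality gaps \citep{aubin1976}. Our results do not cover linear prosumers, or prosumers with several devices of which only the sum is metered. It would be interesting to extend the classification to them, and to determine the complexity of deciding exactness on the exceptional hyperplanes.

\end{document}
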